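\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newcommand{\Luka}{\L{}ukasiewicz }
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Counting the Breakpoints of Random Formulae in Many-Valued Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and B\"olcskei observed in simulations that random one-variable formulae of \Luka logic do not seem to gain breakpoints as they get longer. We prove this for formulae labeled by fair coins, and show that it is special to one variable. For every parse tree, the expected number of breakpoints in one variable is at most $3$. In $n\geq2$ variables, its maximum over parse trees with at most $L$ leaves is $(\log L)^{n-1+o(1)}$. For balanced trees it is $\Theta((\log L)^{(n^2-2)/(n+2)})$, although the formula is then almost always a tautology or a contradiction. The proofs rest on an exact correspondence with critical percolation.
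\end{abstract}

\section{Introduction and Contributions}

\IEEEPARstart{F}{ormulae} of infinite-valued \Luka logic, or many-valued (MV) terms, define continuous piecewise linear functions with integer coefficients~\cite{mcn}. Zhang and B\"olcskei~\cite{zb} identify these functions with those realized by ReLU networks with integer weights, and test their algorithm for extracting terms from networks on randomly generated terms. In doing so, they find that the average number of breakpoints shows no consistent growth with the length of the term. The observation concerns one variable and is numerical only. It matters for their comparison, since the output length of the competing methods was governed by the number of breakpoints.

Individual terms behave very differently: the sawtooth term of length $L=4^s$ in~\cite{zb} has $\sqrt L-1$ breakpoints. We therefore ask:
\begin{enumerate}
\item Does the expected number of breakpoints of a random MV term stay bounded, however the term is bracketed?
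\item What happens in more than one variable?
\end{enumerate}
We fix the bracketing, i.e., a parse tree with $L$ leaves, and draw connectives and literals independently and uniformly. The expected number of breakpoints turns out to be as follows (Theorems~\ref{thm:upper}, \ref{thm:bal}, and~\ref{thm:max}).
\begin{center}
\begin{tabular}{l|c|c}
Parse tree & One variable & $n\geq2$ variables\\ \hline
Maximizing & at most $3$ & $(\log L)^{n-1+o(1)}$\\
Balanced & $\Theta((\log L)^{-1/3})$ & $\Theta((\log L)^{(n^2-2)/(n+2)})$\\
Uniformly random & at most $3$ & $O(1)$
\end{tabular}
\end{center}
We also determine, for every parse tree and up to a factor of order $\log\log L$, the probability that the term is neither a tautology nor a contradiction (Theorem~\ref{thm:taut}).

The mechanism is simple. On any two inputs, one of the connectives $\oplus,\odot$ adds modulo $1$ and the other returns $0$ or $1$. At each input point, a random term is thus a sum over a critical percolation cluster in its parse tree. The main difficulty is that the cluster changes with the point, and a breakpoint involves all the clusters that occur around it.

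Our model is the \Luka version of random and/or trees~\cite{ls,bm}. The percolation correspondence is related in spirit to the fact that neurons with symmetric random weights are active independently with probability $1/2$, see~\cite{hn}. We are not aware of earlier asymptotic results on the breakpoints of random MV terms. Section~\ref{sec:prior} discusses the closest work.

\section{Random MV Terms and Their Breakpoints}

On $[0,1]$, let $x\oplus y=\min\{1,x+y\}$, $x\odot y=\max\{0,x+y-1\}$, and $\lnot x=1-x$. We write $\rho(t)=\max\{0,t\}$. A \emph{parse tree} is a finite ordered rooted tree in which every inner vertex, or \emph{gate}, $v$ has two children $v',v''$. The depth of $v$ is $|v|$, and the root is at the top.

\begin{definition}
The \emph{random MV term} on a parse tree $T$ is obtained by labeling each gate with $\oplus$ or $\odot$, and each leaf with one of $x_1,\lnot x_1,\ldots,x_n,\lnot x_n$, independently and uniformly. Its term function is $f_T:[0,1]^n\to[0,1]$, and that of the subterm at $v$ is $f_v$.
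\end{definition}

The length of the term is the number of leaves. By De Morgan's laws, $f_v$ and $1-f_v$ have the same distribution, so inserting negations at fixed inner positions does not change the model. The text of~\cite{zb} does not specify the sampler used there, and we do not claim to reproduce its numerical values.

\begin{definition}\label{def:bp}
A point $z\in(0,1)^n$ is a \emph{breakpoint} of $f$ if it is an extreme point of every $n$-dimensional convex set that contains $z$ and on which $f$ is affine. The number of breakpoints is denoted by $b(f)$.
\end{definition}

For $n=1$, these are the points where the slope changes. When the linear regions of $f$ form a polyhedral complex, they are its vertices in the open cube.

Throughout, $n$ is fixed, and $c,C$ are positive constants that depend only on $n$ and on any indicated parameters. Let $W_k$ be the simple random walk on $\Z^n$ after $k$ steps. We use the following standard facts~\cite{ll}:
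\begin{itemize}
\item[(W1)] $\Prob(W_k=s)\leq Ck^{-n/2}e^{-c\|s\|^2/k}$ for $k\geq 1$. In particular, $\E\|W_k\|^r\leq C_rk^{r/2}$.
\item[(W2)] If $k$ is large and even, $s\in(2\Z)^n$, and $\|s\|\leq A\sqrt k$, then $\Prob(W_k=s)\geq c_Ak^{-n/2}$.
\item[(W3)] For $n\geq2$, the walk does not return to $0$ within $k$ steps with probability at least $c/\log(k+2)$.
\end{itemize}

\section{From Random MV Terms to Critical Percolation}\label{sec:perc}

\begin{theorem}\label{thm:upper}
Let $T$ be a parse tree with at most $L$ leaves, where $L\geq4$.
\begin{enumerate}
\item If $n=1$, then $\E\,b(f_T)\leq3$.
\item For every $\varepsilon>0$, we have $\E\,b(f_T)\leq C_\varepsilon(\log L)^{n-1+\varepsilon}$.
\item If $T$ is drawn uniformly from the parse trees with $L$ leaves, then $\E\,b(f_T)\leq C$.
\end{enumerate}
\end{theorem}

The proof takes three steps, which also provide the tools for the later sections.

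\textit{Step 1}: Describe the term at a single point. Let $\Mc_k$ be the set of hyperplanes $a\cdot x=j$, with $j\in\Z$, $a\in\Z^n$, and $0<\|a\|_1\leq k$, that meet $(0,1)^n$. Then $|\Mc_k|\leq Ck^{n+1}$. Cells of an arrangement are always taken to be open and inside the cube. A point is \emph{generic} if it lies in a cell of $\Mc_L$.

Fix a generic $x$. A gate $v$ is \emph{open} if its label is $\oplus$ and $f_{v'}(x)+f_{v''}(x)<1$, or if its label is $\odot$ and $f_{v'}(x)+f_{v''}(x)\geq1$. Set $S_v=e_i$ at a leaf labeled $x_i$ and $S_v=-e_i$ at a leaf labeled $\lnot x_i$. Set $S_v=S_{v'}+S_{v''}$ at an open gate and $S_v=0$ at a closed one.

\begin{lemma}\label{lem:perc}
The gates are open with probability $1/2$, independently of each other and of the literals. On the closure of the cell of $\Mc_L$ containing $x$, each $f_v(y)$ equals $S_v\cdot y$ plus an integer constant. In particular, $0<f_v(x)<1$ if and only if $S_v\neq0$.
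\end{lemma}
\begin{IEEEproof}
Reveal the labels from the leaves upward. Given the labels below a gate, exactly one of its two labels opens it, which proves the first claim. For the second, by induction $f_{v'}+f_{v''}$ is affine on the cell, with integer coefficients and a gradient of $\ell_1$-norm at most $L$. If it is constant, then so is $f_v$, and $S_v=0$. Otherwise it takes no integer value on the cell. An open gate then returns it up to an integer constant, and a closed gate returns $0$ or $1$.
\end{IEEEproof}

A vertex $v$ is \emph{reached} if all its proper ancestors are open. This has probability $2^{-|v|}$, independently of the subterm at $v$. Let $N_v=1$ at a leaf, $N_v=N_{v'}+N_{v''}$ at an open gate, and $N_v=0$ at a closed gate. Given the states of the gates, $S_v$ is distributed as $W_{N_v}$. We omit the subscript at the root. Thus $N$ is the number of reached leaves, and Kraft's equality gives
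\[
\E N=1\quad\text{for every parse tree}.
\]
For $\lambda\in(0,1]$, the numbers $u_v(\lambda)=1-\E(1-\lambda)^{N_v}$ equal $\lambda$ at the leaves and satisfy
\begin{equation}\label{eq:rec}
u_v=\tfrac12(u_{v'}+u_{v''}-u_{v'}u_{v''}).
\end{equation}
The right-hand side is nondecreasing in each argument on $[0,1]^2$. We write $\theta_v=u_v(1)=\Prob(N_v>0)$. By induction, $\theta\leq2/(h+2)$ if all leaves have depth at least $h$.

A \emph{fork} is a reached open gate $v$ with $N_{v'},N_{v''}>0$. There are at most $N$ forks. If $v$ is reached and $S_v\neq0$, then $S_v=S_w$ for a fork or a reached leaf $w$.

\textit{Step 2}: Reduce the count of breakpoints to a single point. Call $v$ \emph{live} at a generic point $x$ if $0<f_w(x)<1$ for $w=v$ and for all ancestors $w$ of $v$. Let $V(x)$ be the set of live vertices. Let $\Hc(x)$ be the set of hyperplanes $S_v\cdot y=j$, with $v\in V(x)$ and $j\in\Z$, that meet $(0,1)^n$. Both sets are constant on each cell of $\Mc_L$. Live vertices are reached, and leaves contribute no hyperplane, so
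\begin{equation}\label{eq:H}
|\Hc|\leq\sum_{v\text{ fork}}\|S_v\|_1 .
\end{equation}
For live $v$, the vector $S_v$ is the sum of the vectors at the live leaves below $v$. Given the literals, $V(x)$ therefore determines $\Hc(x)$ and $\nabla f_T(x)$. By Lemma~\ref{lem:perc}, the distribution of $V(x)$ given the literals does not depend on $x$.

\begin{lemma}\label{lem:cross}
Let $\Gamma,\Gamma'$ be cells of $\Mc_L$ with a common facet in the hyperplane $F$. If $F\notin\Hc(\Gamma)$, then $V(\Gamma)\subseteq V(\Gamma')$. If also $F\notin\Hc(\Gamma')$, then $V(\Gamma)=V(\Gamma')$.
\end{lemma}
\begin{IEEEproof}
Let $y$ lie in the relative interior of the facet. For every $v\in V(\Gamma)$ we have $S_v\cdot y\notin\Z$, so $0<f_v<1$ near $y$. This gives the inclusion, and the second claim follows by symmetry.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
We have $\E\,b(f_T)\leq2^n\,\E\binom{|\Hc|}{n}$.
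\end{lemma}
\begin{IEEEproof}
For each $z\in(0,1)^n$, fix an open ball $U_z\subset(0,1)^n$ centered at $z$ that meets only those hyperplanes of $\Mc_L$ which contain $z$. Let $z$ be a breakpoint. Choose a generic $x\in U_z$ with $V(x)$ maximal under inclusion, and let $Q$ be the cell of $\Hc(x)$ containing $x$. Any two cells of $\Mc_L$ meeting the convex set $Q\cap U_z$ are connected through facets meeting this set. By Lemma~\ref{lem:cross} and maximality, $V$ is constant on the generic points of $Q\cap U_z$. Hence $f_T$ is affine on the closure of $Q\cap U_z$, which contains $z$. By Definition~\ref{def:bp}, $z$ must be a vertex of $Q$.

Now condition on the literals. For each possible live set $V$, with arrangement $\Hc_V$, consider the pairs $(z,Q)$ where $Q$ is a cell of $\Hc_V$ and $z\in(0,1)^n$ is a vertex of $Q$. Fix a generic point $x_{z,Q}\in Q\cap U_z$ for each pair. We have shown that
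\[
b(f_T)\leq\sum_V\sum_{(z,Q)}\mathbf 1\{V(x_{z,Q})=V\}.
\]
Since $\Prob(V(x)=V)$ does not depend on $x$, the expectation of the right-hand side is the expected number of such pairs for $\Hc$. By Zaslavsky's theorem in its broken-circuit form~\cite{st}, the number of cells at a vertex is at most the number of independent subsets of the hyperplanes through it. Each such subset extends to an independent $n$-subset, which determines the vertex. There are thus at most $2^n\binom{|\Hc|}n$ pairs.
\end{IEEEproof}

For example, let $n=1$ and let $T$ have two leaves. Then $\Hc=\{1/2\}$ with probability $1/4$, and $\Hc$ is empty otherwise. Both sides in Lemma~\ref{lem:count} equal $1/2$.

\textit{Step 3}: Estimate the moments of the cluster. Let $Y=\sum_{v\text{ fork}}\sqrt{N_v}$. The following lemma is proved in Appendix~\ref{app:mom}.

\begin{lemma}\label{lem:mom}
Let $T$ have at most $2^m$ leaves, where $m\geq2$. For real $r\geq1$, integer $j\geq1$, and $\varepsilon>0$,
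\[
\E N^r\leq C_rm^{r-1},\qquad \E Y^j\leq C_{j,\varepsilon}m^{j-1+\varepsilon}.
\]
\end{lemma}

Given the states of the gates, apply Minkowski's inequality and (W1) to~\eqref{eq:H}. This yields $\E|\Hc|^n\leq C\,\E Y^n$, and statement~2 of Theorem~\ref{thm:upper} follows.

For statement~1, let $M=\max_{v\in V}\|S_v\|_1$, with $M=0$ if $V$ is empty. When $n=1$, the set $\Hc$ consists of fractions with denominator at most $M$. Euler's function satisfies $\varphi(q)\leq q/2$ for even $q$ and $\varphi(q)\leq q-1$ for odd $q>1$, so
\[
|\Hc|\leq\sum_{q=2}^M\varphi(q)\leq\tfrac38M^2 .
\]
Read from left to right, the reached leaves form a random walk with $N$ steps, and each $S_v$ with $v\in V$ is a sum of consecutive steps. Hence $M$ is at most the maximum of this walk minus its minimum. By the reflection principle, each of the two has second moment at most $N$. Thus $\E M^2\leq4\,\E N=4$, and Lemma~\ref{lem:count} gives $\E\,b(f_T)\leq2\cdot\frac38\cdot4=3$.

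For statement~3, since $|\Hc|\leq N^2$, it suffices to bound the factorial moments of $N$. Let $G(t)=t+G(t)^2$ count parse trees by their leaves. The paths from the root to $j$ distinct leaves contain $j-1$ branching gates and $2j-1$ possibly empty chains of other gates. Each gate in a chain is open with probability $1/2$ and has an arbitrary subtree on one of two sides, so a chain contributes $1/(1-G)=G/t$. Summed over all trees, the $j$-th factorial moment therefore has generating function $C_jt^j(G/t)^{2j-1}$. As $G^2\leq G$ coefficientwise, its coefficient of $t^L$ is at most $C_j[t^{L+j-1}]G\leq C_j4^{j-1}[t^L]G$. This completes the proof of Theorem~\ref{thm:upper}.

We will also need a bound that holds at all points simultaneously. Let $K$ be the maximum of $M$ over all generic points. By Lemma~\ref{lem:cross}, $V$ is constant on the generic points of each cell of $\Mc_K$.

\begin{lemma}\label{lem:K}
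If $T$ has at most $2^m$ leaves, where $m\geq2$, then $\E K^j\leq C_jm^{(j+n(n+1))/2}$ for all $j\geq1$.
\end{lemma}
\begin{IEEEproof}
Fix a generic point in each of the at most $Ck^{n(n+1)}$ cells of $\Mc_k$. If $K=k\geq1$, then $M=k$ at one of these points. So $\Prob(K=k)\leq Ck^{n(n+1)}\Prob(M=k)$, and $\E K^j\leq C\,\E M^r$ with $r=j+n(n+1)$. Summing (W1) over forks and reached leaves gives $\E M^r\leq C_r\E N^{1+r/2}\leq C_rm^{r/2}$.
\end{IEEEproof}

\section{Existing Results on Random Formulae and Random Networks}\label{sec:prior}

The breakpoints of a one-variable term of length $L$ have denominators at most $L$~\cite{ac}, which bounds their number by $O(L^2)$. The papers~\cite{zb2,hkt,pf}, which followed~\cite{zb}, develop the translation between networks and formulae. The zero-one laws for many-valued logics in~\cite{bcn} concern a fixed sentence evaluated in a random structure.

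For random ReLU networks, Hanin and Rolnick~\cite{hr1,hr2} bound the expected number of regions by a constant times the $n$-th power of the number of neurons; see also~\cite{kjk} for $n=1$. Like Lemma~\ref{lem:count}, the argument in~\cite{hr2} counts vertices. It requires biases with densities. Here the parameters are discrete and many gates break along the same hyperplane. These coincidences are the source of the exponent $(n^2-2)/(n+2)$.

Random Boolean formulae on balanced trees are asymptotically constant~\cite{fgg}. Broutin and Mailler~\cite{bm} extend this to all trees without shallow leaves. They derive a recursion equivalent to~\eqref{eq:rec} for a pair of Boolean inputs and take a union bound over all pairs. A union bound does not suffice on $[0,1]^n$, as the number of test points grows too fast. In Section~\ref{sec:taut} we use a concave potential instead, suggested by an analogy with Pemantle's min-plus tree~\cite{auf}.

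\section{Several Variables Yield Unboundedly Many Breakpoints}

\begin{theorem}\label{thm:bal}
Let $n\geq1$, and let $T$ be the complete binary tree with $L=2^d$ leaves. As $d\to\infty$,
\[
\E\,b(f_T)=\Theta\big(d^{(n^2-2)/(n+2)}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:max}
Let $n\geq2$. The maximum of $\E\,b(f_T)$ over parse trees with at most $L$ leaves is $(\log L)^{n-1+o(1)}$.
\end{theorem}

The upper bounds are given by Appendix~\ref{app:bal} and Theorem~\ref{thm:upper}, respectively. For both lower bounds, we fix a rational point, produce $n$ creases through it in separate subterms, and let the upper part of the tree add them.

\subsection{Assembling a breakpoint from creases}

For $z\in(0,1)^n$, let $\Lambda_z=\{a\in\Z^n:a\cdot z\in\Z\}$. The next lemma is proved in Appendix~\ref{app:pts}.

\begin{lemma}\label{lem:pts}
There is a constant $c_0>0$ such that, for every large integer $R$, at least $cR^{n(n+1)}$ rational points $z\in(0,1)^n$ with odd denominator have the following two properties. Every nonzero $a\in\Lambda_z$ satisfies $\|a\|_\infty\geq c_0R$. Moreover, $\Lambda_z$ contains linearly independent vectors $a_1,\ldots,a_n\in(2\Z)^n$ with $\|a_j\|_\infty\leq R$.
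\end{lemma}

Fix such a point $z$. All estimates below are uniform in $z$. The cosets of $\Lambda_z$ are $c_0R$-separated, so summing (W1) gives, for $k\geq1$ and real $t$,
\begin{align}
\Prob(W_k\cdot z\in t+\Z)&\leq C(k^{-1/2}+R^{-n}),\label{eq:coset}\\
q(k):=\Prob(W_k\in\Lambda_z\setminus\{0\})&\leq CR^{-n}\min\{1,k^2/R^4\}\leq CR^{-n-1}\sqrt k .\label{eq:q}
\end{align}
For $k<R^2$ in~\eqref{eq:q}, we used $e^{-c\|s\|^2/k}\leq C(k/\|s\|^2)^{n/2+2}$.

A function is \emph{flat} if it is affine near $z$. It has \emph{type} $I$, for a nonempty $I\subseteq\{1,\ldots,n\}$, if near $z$ it equals
\[
p(x)+\sum_{j\in I}t_j\,\rho(a_j\cdot(x-z)),\qquad p\text{ affine},\ t_j\neq0 .
\]
If $f$ has type $\{1,\ldots,n\}$, then $z$ is a breakpoint. Indeed, a convex set as in Definition~\ref{def:bp} must lie on one side of each of $n$ independent hyperplanes through $z$.

Let $T_0$ be a parse tree of bounded size, possibly random. Let $T_{h+1}$ consist of a gate above two independent copies of $T_h$. Write $g_h=f_{T_h}$, and let $N_h,S_h$ be the values at the root of $T_h$ for a fixed generic point of $U_z$. Primes denote an independent copy. Define
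\begin{align*}
\pi_h&=\Prob(g_h\text{ is not flat}),&\kappa_h&=\E[q(N_h+N_h');\,N_hN_h'>0],\\
\alpha_h(I)&=\Prob(g_h\text{ has type }I),&\gamma_h(j)&=\Prob(g_h,g_h'\text{ are flat},\ S_h+S_h'=a_j).
\end{align*}

\begin{lemma}\label{lem:stack}
Fix $A\geq1$. Let $d\leq R^{n+2}$ be sufficiently large, and suppose that $\pi_0+\sum_{h<d}\kappa_h\leq A/d$. Then $\pi_h\leq C_A/d$ for all $h\leq d$, and
\[
\Prob(z\text{ is a breakpoint of }g_d)\geq c_A\,d^{n-1}\prod_{j=1}^n\Big(\alpha_0(\{j\})+\sum_{h<d/2}\gamma_h(j)\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:stack}. We also use an estimate of Paley--Zygmund type. If $\E N=1$, $\E N^2\geq cR^2$, and $\E N^3\leq CR^4$, then for a small constant $\eta>0$,
\begin{equation}\label{eq:pz}
\Prob(\eta R^2\leq N\leq R^2/\eta)\geq c'R^{-2}.
\end{equation}
This holds because values outside this range contribute at most $(1+C)\eta R^2$ to $\E N^2$.

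\subsection{Balanced trees}

We prove the lower bound in Theorem~\ref{thm:bal}. Let $T_0$ be a single leaf and $R=\lceil d^{1/(n+2)}\rceil$. Here $\theta_h:=\Prob(N_h>0)\leq2/(h+2)$ and $\E N_h^2=h+1$. Therefore $\E[(N_h+N_h')^2;N_hN_h'>0]\leq8$, and~\eqref{eq:q} gives
\[
\sum_h\kappa_h\leq CR^{-n}\sum_h\min\{\theta_h^2,R^{-4}\}\leq CR^{-n-2}.
\]
As $\pi_0=0$, Lemma~\ref{lem:stack} applies and shows that $\pi_h\leq CR^{-n-2}$ for $h\leq d$.

Let $R^2\leq h\leq2R^2$. Since $N_h$ is even, (W2) and~\eqref{eq:pz} yield $\Prob(S_h=s)\geq c_1R^{-n-2}$ for all $s\in(2\Z)^n$ with $\|s\|_\infty\leq2R$. Requiring flatness removes a total mass of only $\pi_h\leq CR^{-n-2}$. Hence
\[
\Prob(g_h\text{ is flat},\ S_h=s)\geq\tfrac12c_1R^{-n-2}
\]
for all but a bounded number of these $s$. Summing over the pairs $(s,a_j-s)$ with $\|s\|_\infty\leq R$ gives $\gamma_h(j)\geq cR^{-n-4}$. Thus $\sum_{h<d/2}\gamma_h(j)\geq cR^{-n-2}\geq c/d$.

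By Lemma~\ref{lem:stack}, each point from Lemma~\ref{lem:pts} is a breakpoint with probability at least $c/d$. We conclude that
\[
\E\,b(f_T)\geq cR^{n(n+1)}/d\geq c\,d^{(n^2-2)/(n+2)}.
\]

\subsection{Trees with the most breakpoints}

We prove the lower bound in Theorem~\ref{thm:max}. The idea is to scatter a few leaves over all depths, which creates many more forks with large $N_v$. Let $n\geq2$ and $R\to\infty$. Fix $j$, and let $H$ be the hyperplane $a_j\cdot(x-z)=0$.

\textit{Step 1}: Construct $T_0$. Let $B_0$ be the tree with two leaves. Let $B_{h+1}$ equal $B_0$ with probability $\beta=R^{-2}$, and otherwise consist of a gate above two independent copies of $B_h$. Set $T_0=B_{R^2}$, which has at most $2^{R^2+1}$ leaves. Until the end of Step~4, all quantities refer to $T_0$ and $L=2^{R^2+1}$. Note that $N_v$ is even at every gate.

In passing from $B_h$ to $B_{h+1}$, we have
\[
\theta\mapsto\beta/2+(1-\beta)(\theta-\theta^2/2),\qquad \E N^2\mapsto2\beta+(1-\beta)(\E N^2+1).
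\]
By induction, $B_h$ has $\theta\geq1/(2R)$ and $\E N^2\geq h(1-\beta)^h$. For $R^2/3\leq h\leq R^2$, it therefore satisfies~\eqref{eq:pz}, and also $\Prob(0<N\leq R^2)\geq1/(2R)-R^{-2}$. At each depth $t<R^2/2$, the expected number of reached open gates above two copies of $B_{R^2-t-1}$ is $(1-\beta)^{t+1}/2\geq1/8$. Applying one of the two estimates to each child, we obtain
\begin{equation}\label{eq:forks}
\E\,\#\{\text{forks }w:\ cR^2\leq N_w\leq CR^2\}\geq c/R .
\end{equation}

\textit{Step 2}: Show that hyperplanes through $z$ are rare. Call an ordered pair of forks $(v,w)$ \emph{double} in either of two cases:
\begin{itemize}
\item $v$ and $w$ are incomparable in the tree, and $S_v,S_w\in\Lambda_z\setminus\{0\}$;
\item $w$ lies below $v$, and $S_w,\,S_v-S_w\in\Lambda_z\setminus\{0\}$.
\end{itemize}
Given the states of the gates, the two vectors are independent in both cases. By~\eqref{eq:q} and Lemma~\ref{lem:mom}, the number $\Xi$ of double pairs satisfies
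\[
\E\,\Xi\leq CR^{-2n-2}\,\E Y^2\leq R^{-2n+o(1)}.
\]
This bounds the probability that $\Hc(x)$, for a fixed $x$, contains two hyperplanes through $z$. Likewise, it contains at least one with probability at most $CR^{-n-1}\E Y\leq R^{-n-1+o(1)}$.

For $i=1,2$, let $\mathcal E_i$ be the event that $\Hc(x)$ contains at least $i$ hyperplanes through $z$ for \emph{some} generic $x\in U_z$. Fix $\varepsilon>0$ and let $k=R^{1+\varepsilon}$. By Lemma~\ref{lem:K}, $\Prob(K>k)$ decays faster than any power of $R$. At most $CR^{n\varepsilon}$ hyperplanes of $\Mc_k$ contain $z$, so at most $CR^{n^2\varepsilon}$ of its cells meet $U_z$. When $K\leq k$, the set $\Hc(x)$ is constant on each of them. As $\varepsilon$ is arbitrary, a union bound gives
\begin{equation}\label{eq:E}
\Prob(\mathcal E_1)\leq R^{-n-1+o(1)},\qquad\Prob(\mathcal E_2)\leq R^{-2n+o(1)}.
\end{equation}

Outside $\mathcal E_1$, Lemma~\ref{lem:cross} shows that $g_0$ is flat. We claim that outside $\mathcal E_2$, there is a hyperplane through $z$ such that $g_0$ is affine on both of the halves into which it cuts $U_z$.

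Indeed, suppose that in a cell $\Gamma$ meeting $U_z$, a live vertex $v$ contributes a hyperplane $H'$ through $z$. Cross into a neighboring cell $\Gamma'$ through a hyperplane $F\neq H'$ containing $z$. Then $F\notin\Hc(\Gamma)$, so $v$ stays live. The function $f_v$ is an integer at $z$ but not in the relative interior of the facet. Hence $v$ contributes to $\Hc(\Gamma')$ a hyperplane through $z$ other than $F$. It follows that $F\notin\Hc(\Gamma')$, and $V(\Gamma')=V(\Gamma)$. So $V$ is constant on a half of $U_z$ bounded by $H'$. Halves bounded by different hyperplanes overlap, so only one $H'$ can occur. Lemma~\ref{lem:cross} now proves the claim.

\textit{Step 3}: Show that $H$ occurs often enough. Call a fork $w$ a \emph{hit} if $S_w=a_j$ and no fork $v$ above $w$ has $S_v=a_j$. Condition on the states of the gates. The differences $S_v-S_w$, for forks $v$ above $w$, are the positions of a simple random walk at positive times not exceeding $N$, and this walk is independent of $S_w$. Also, $\E[N;N>R^3]\leq R^{-6}\,\E N^3\leq CR^{-2}$, so~\eqref{eq:forks} remains true if we require $N\leq R^3$. By (W2) and (W3), the number $X$ of hits satisfies
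\[
\E X\geq cR^{-n-1}/\log R .
\]
Two distinct hits are incomparable and form a double pair. If a hit is not live, then its lowest ancestor $v$ with $S_v=0$ is a fork, and we again get a double pair. Since $2n>n+1$, Bonferroni's inequality gives
\[
\Prob(\text{there is a live hit})\geq\E X-2\,\E\,\Xi\geq cR^{-n-1}/\log R .
\]

\textit{Step 4}: Rule out cancellation. Fix $y\in H\cap U_z$ lying on no other hyperplane of $\Mc_L$, and apply Step~3 in a cell adjacent to $y$. Call $v$ a \emph{kink} if $f_v(y)\in\{0,1\}$, $f_v$ is not constant near $y$, and $0<f_u(y)<1$ for all proper ancestors $u$. The function at a kink has an extremum at $y$, so it is not affine near $y$. A live hit $w$ has $f_w(y)\in\{0,1\}$, and the highest vertex with this property on its path to the root is a kink.

Kinks are pairwise incomparable. Let $v$ be the leftmost one. If $v$ is the root, then $g_0$ is not affine near $y$. Otherwise, up to a constant, $g_0=f_v+g$ near $y$, where $g$ is the sum of the functions at the siblings along the path. Replace the subterm at $v$ by its De Morgan negation, and switch the label of the parent of $v$. This changes $g_0$ to $-f_v+g$ near $y$, again up to a constant. It preserves all values at $y$ outside the subterm, and hence the set of kinks. It is therefore an involution on the labelings that have a kink other than the root.

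The functions $g+f_v$ and $g-f_v$ cannot both be affine near $y$. So $g_0$ fails to be affine near $y$ with probability at least $cR^{-n-1}/\log R$. Outside $\mathcal E_2$, it then has type $\{j\}$ by Step~2. Together with~\eqref{eq:E}, this shows that
\[
\alpha_0(\{j\})\geq cR^{-n-1}/\log R,\qquad\pi_0\leq R^{-n-1+o(1)}.
\]

Finally, set $d=R^2$. All leaves of $T_h$ have depth at least $h$, so~\eqref{eq:q} gives $\sum_h\kappa_h\leq CR^{-n}\sum_h(h+2)^{-2}\leq C/d$. Lemmas~\ref{lem:pts} and~\ref{lem:stack} yield
\[
\E\,b(g_d)\geq c\,d^{n-1}/(\log d)^n .
\]
Some realization of the random tree $T_d$ attains this bound, and it has at most $2^{2d+1}$ leaves. Taking $R$ as large as the permitted number of leaves allows proves Theorem~\ref{thm:max}.

\section{Extension to Tautologies}\label{sec:taut}

The growth in Theorem~\ref{thm:bal} is caused by rare terms. Recall that $\theta=\Prob(N>0)$ is computed from the parse tree by~\eqref{eq:rec}.

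\begin{theorem}\label{thm:taut}
For every parse tree $T$ with at most $L$ leaves, where $L\geq16$,
\[
\theta/2\leq\Prob(f_T\text{ is not constant})\leq C\,\theta\log\log L .
\]
\end{theorem}

The constants $0$ and $1$ are equally likely. A balanced random term is thus a tautology of \Luka logic with probability $\frac12-O(\log\log L/\log L)$.

\begin{IEEEproof}
The lower bound follows from Lemma~\ref{lem:perc} and $\Prob(W_k\neq0)\geq1/2$ for $k\geq1$.

For the upper bound, let $\mu(f)=\min\{\int f,1-\int f\}$, with integrals over the cube, and let $0<\varepsilon\leq1/2$. Consider a gate $v$ with inputs $g,g'$. By negation symmetry, $\E\mu(f_v)^\varepsilon$ is the expected average of $\mu^\varepsilon$ over the four functions
\[
g\odot g',\qquad\lnot g\odot g',\qquad g\odot\lnot g',\qquad\lnot g\odot\lnot g' .
\]
To bound this average, we may assume that $s=\int g$ and $t=\int g'$ satisfy $t\leq s\leq1/2$. Since $x\odot y\leq xy$, the integrals of the first two functions sum to at most $t$. The third has $\mu\leq s$, and the fourth has $\mu\leq s+t$. By concavity, $(s+t)^\varepsilon\leq s^\varepsilon+(2^\varepsilon-1)t^\varepsilon$, and the four values of $\mu^\varepsilon$ sum to at most
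\[
2s^\varepsilon+(2^{1-\varepsilon}+2^\varepsilon-1)t^\varepsilon\leq2s^\varepsilon+(2-\tfrac\varepsilon4)t^\varepsilon\leq2s^\varepsilon+2t^\varepsilon-\tfrac\varepsilon4s^\varepsilon t^\varepsilon .
\]
Since $g$ and $g'$ are independent, the numbers $\frac\varepsilon8\E\mu(f_v)^\varepsilon$ satisfy~\eqref{eq:rec} with ``$\leq$''. They are at most $1$ at the leaves, and hence at most $\theta_v$ everywhere. Markov's inequality with $\varepsilon=1/\ln(1/\xi)$ gives
\begin{equation}\label{eq:mu}
\Prob(\mu(f_T)\geq\xi)\leq8e\,\theta\ln(1/\xi),\qquad0<\xi\leq e^{-2}.
\end{equation}

Now suppose that $f_T$ is not constant and $K\leq k$. Then $f_T$ is affine on the cells of $\Mc_k$ and $k$-Lipschitz in the maximum norm. It attains its maximum at a vertex of a closed cell, whose denominator is at most $k^n$ by Hadamard's inequality. So $\max f_T\geq k^{-n}$, and $f_T\geq k^{-n}/2$ on a cube of side $k^{-n-1}/2$. The same holds for $1-f_T$, which shows that $\mu(f_T)\geq(2k)^{-n(n+2)}$.

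Let $m=\log_2L$ and $k=m^{n(n+1)+2}$. Lemma~\ref{lem:K} gives $\Prob(K>k)\leq C/m$, while $\theta\geq(\E N)^2/\E N^2\geq c/m$. Combining these bounds with~\eqref{eq:mu} completes the proof.
\end{IEEEproof}

We have not determined whether the factor $\log\log L$ is needed, nor the precise size of the $o(1)$ term in Theorem~\ref{thm:max}.

\appendices

\section{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

By H\"older's inequality, it suffices to treat integer $r=j$. Let $L=2^m$ and $D=\lceil(2j+1)m\rceil$. The probability that some vertex of depth $D$ is reached is at most $L2^{-D}\leq L^{-2j}$, and always $N,Y\leq L^2$. If no such vertex is reached, cutting the tree at depth $D$ changes neither $N$ nor $Y$. We may therefore assume that $T$ has height at most $D$.

\emph{Incomparable vertices.} Let $w_v\geq0$ be weights depending only on the subtree at $v$. Suppose that $\E\sum_{v\text{ reached}}w_v\leq A$ in every subtree, regarded as a tree of its own. Let $Z_j$ be the sum of $w_{v_1}\cdots w_{v_j}$ over ordered tuples of pairwise incomparable reached vertices. Given $v_1,\ldots,v_i$, the next vertex lies in one of at most $iD$ subtrees hanging off their paths to the root. These subtrees are independent of the first $i$ weights and of the states on the paths. Hence
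\begin{equation}\label{eq:anti}
\E Z_j\leq(j-1)!\,D^{j-1}A^j .
\end{equation}
With weight $1$ at the leaves and $0$ elsewhere, this bounds the factorial moments of $N$ and proves the first claim.

\emph{The mean of $Y$.} Let $\Phi(u)=u+u^2$. From~\eqref{eq:rec} and $\Phi'\geq1$,
\[
\tfrac12\big(\Phi(u_{v'})+\Phi(u_{v''})\big)-\Phi(u_v)\geq\tfrac14(u_{v'}-u_{v''})^2+\tfrac12u_{v'}u_{v''}=\tfrac14(u_{v'}^2+u_{v''}^2).
\]
Multiply by $2^{-|v|}$ and sum over the gates. The left-hand side telescopes, giving
\begin{equation}\label{eq:energy}
\sum_{v\neq\text{root}}2^{-|v|}u_v(\lambda)^2\leq2\Phi(\lambda)\leq4\lambda .
\end{equation}
Write $\bar v$ for the sibling of $v$. A fork $w$ with $N_w\geq k$ has a child $v$ with $N_v\geq k/2$, and $\Prob(N_v\geq k/2)\leq Cu_v(1/k)$. By Cauchy--Schwarz and~\eqref{eq:energy}, the expected number of such forks is at most
\[
C\sum_{v\neq\text{root}}2^{-|v|}u_v(1/k)\,u_{\bar v}(1)\leq Ck^{-1/2}.
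\]
Each dyadic range of values of $N_w$ thus contributes at most $C$ to $\E Y$. The forks with $N_w>D^2$ contribute at most $\E[N^{3/2};N>D^2]\leq\E N^2/D\leq C$. Hence $\E Y\leq C\log D$, which settles $j=1$.

\emph{Forks along a path.} Let $\Delta$ be the largest number of forks above a reached leaf, or $0$ if $N=0$. Given that the leaf $\ell$ is reached, the number of forks above it is a sum of independent Bernoulli variables with means $\theta_{\bar v}$, where $v$ runs over the non-root vertices of its path. Its mean is at most $\sqrt{DJ_\ell}$, where $J_\ell=\sum_v\theta_{\bar v}^2$. Therefore
\[
\E\Delta^{2r}\leq C_r\sum_\ell2^{-|\ell|}(1+D^rJ_\ell^r)
\]
for integer $r\geq1$. The weights $2^{-|\ell|}$ describe a fair random descent from the root. Each term of $J_\ell$ is at most $1$, and by~\eqref{eq:energy} the expected sum of the terms below any vertex is at most $4$. Expanding the power and conditioning successively, as in Khas'minskii's lemma, gives $\sum_\ell2^{-|\ell|}J_\ell^r\leq r!\,5^r$. Hence $\E\Delta^{2r}\leq C_rD^r$.

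\emph{Higher moments of $Y$.} Let $j\geq2$. Put $w_v=\sqrt{N_v}$ at open gates with $N_{v'},N_{v''}>0$, and $w_v=0$ elsewhere. Then~\eqref{eq:anti} gives $\E Z_j\leq C_jD^{j-1}(\log D)^j$. The sum of $w_uw_v$ over ordered pairs of equal or comparable forks is at most $2\Delta\sqrt N\,Y$. It follows that $Y^j\leq Z_j+j^2\Delta\sqrt N\,Y^{j-1}$, and so
\[
Y^j\leq2Z_j+(2j^2\Delta\sqrt N)^j .
\]
H\"older's inequality with exponents $1/\varepsilon$ and $1/(1-\varepsilon)$ bounds $\E[\Delta^jN^{j/2}]$ by $C_{j,\varepsilon}D^{j/2}D^{j/2-1+\varepsilon}$. This proves the second claim.

\section{Proof of the Upper Bound in Theorem~\ref{thm:bal}}\label{app:bal}

Let $R=d^{1/(n+2)}$. Counting the hyperplanes with short normals only once refines~\eqref{eq:H} to
\[
|\Hc|\leq|\Mc_R|\,\mathbf 1\{N>0\}+\sum_{v\text{ fork}}\min\{\|S_v\|_1,\|S_v\|_1^4/R^3\}.
\]
The first term has $n$-th moment at most $CR^{n(n+1)}/d$, which is of the required order. Let $\psi(k)=\min\{\sqrt k,k^2/R^3\}$. By Minkowski's inequality and (W1), it remains to bound the $n$-th moment of $\sum_{v\text{ fork}}\psi(N_v)$.

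Let $k<2d$ be a power of two and $h=\min\{k,d\}$. Consider the forks whose height lies in $(k/2,h]$. For a vertex $u$ of height $h$, let $X_u$ count the vertices $v$ of height $\lfloor k/2\rfloor$ that are reached within the subtree at $u$ and have $N_v>0$. The forks under consideration in this subtree contribute at most $w_u=X_u\psi(N_u)$.

By~\eqref{eq:anti} with $D=k$ and $A=C/k$, we have $\E X_u^j\leq C_j/k$. Since $\psi(N_u)\leq\psi(k)(1+N_u/k)^2\,\mathbf 1\{N_u>0\}$, we also have $\E\psi(N_u)^j\leq C_j\psi(k)^j/k$. Cauchy--Schwarz gives $\E w_u^j\leq C_j\psi(k)^j/k$.

The $w_u$ are independent of each other and of the gates above height $h$. The number of reached vertices of height $h$ has $i$-th moment at most $C_id^{i-1}$. Grouping $n$-tuples by their number $i$ of distinct entries, we get
\[
\E\Big(\sum_{u\text{ reached}}w_u\Big)^n\leq C\psi(k)^n\sum_{i=1}^nd^{i-1}k^{-i}\leq Cd^{n-1}\big(\psi(k)/k\big)^n .
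\]
The sum of $\psi(k)/k$ over all powers of two is at most $C/R$. By Minkowski's inequality, the required moment is at most $Cd^{n-1}R^{-n}=Cd^{(n^2-2)/(n+2)}$. Lemma~\ref{lem:count} completes the proof.

\section{Proof of Lemma~\ref{lem:pts}}\label{app:pts}

For large $Q$, consider the points $z=p/q$ with $q\in[Q,2Q]$ odd, $p\in\{1,\ldots,q-1\}^n$, and $\gcd(p_1,q)=1$. There are at least $c_1Q^{n+1}$ of them, and $\Lambda_z$ has index $q$ in $\Z^n$.

Let $r=\eta Q^{1/n}$ with $\eta<1$. Discard the points for which $\Lambda_z$ contains a nonzero $a$ with $\|a\|_\infty\leq r$. For $n=1$ there are none. For $n\geq2$, the congruence $a\cdot p\equiv0\pmod q$ has $gq^{n-1}$ solutions, where $g=\gcd(a_1,\ldots,a_n,q)$. Summing according to the value of $g$, we discard at most
\[
(2Q)^{n-1}\sum_{g\leq r}g\cdot\frac{2Q}g\Big(\frac{3r}g\Big)^n\leq C\eta^nQ^{n+1}
\]
points. For a small constant $\eta$, at least half of the points remain.

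By Minkowski's second theorem~\cite{cas}, the product of the successive minima of $\Lambda_z$ in the maximum norm is at most $q$. For the remaining points, the last minimum is therefore at most $2\eta^{1-n}Q^{1/n}$. Choose $Q$ so that this equals $R/2$, and double $n$ independent vectors attaining the minima.

\section{Proof of Lemma~\ref{lem:stack}}\label{app:stack}

\emph{The probability of a tie.} Let $\delta_h=\sup_t\Prob(N_h>0,\ S_h\cdot z\in t+\Z)$. No coordinate of $2z$ is an integer, so reversing one step of the walk changes $S_h\cdot z$ modulo $1$. Hence $\delta_h\leq1/2$. We claim that
\begin{equation}\label{eq:delta}
\sum_{h<d}\delta_h\leq C .
\end{equation}
Let $i\geq1$ be an integer and $\lambda=1/(2i)$. Both $\theta_h=\Prob(N_h>0)$ and $u_h=1-\E(1-\lambda)^{N_h}$ evolve under the increasing map $x\mapsto x-x^2/2$. In particular, $1/\theta_h\geq1/\theta_0+h/2$. For $k=\lceil2/(\lambda\theta_0)\rceil$, we have $\theta_k\leq\lambda\theta_0\leq u_0$, and hence $\theta_{h+k}\leq u_h$ for all $h$. Since $(1-\lambda)^i\geq1/2$,
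\[
\sum_h\Prob(0<N_h\leq i)\leq2\sum_h(\theta_h-u_h)\leq2\sum_{h<k}\theta_h\leq C\log(2i).
\]
Summing over dyadic $i$ gives $\sum_h\E[N_h^{-1/2};N_h>0]\leq C$. Also $R^{-n}\sum_{h<d}\theta_h\leq CR^{-n}\log d\leq C$. Now~\eqref{eq:delta} follows from~\eqref{eq:coset}.

\emph{Flatness.} Let $g,g'$ be the inputs of the root of $T_{h+1}$. Call the pair \emph{untied} if $g(z)+g'(z)\neq1$, or if one of the inputs is constant near $z$. For an untied pair, one label gives a constant near $z$, and the other gives $g+g'$ up to a constant. Given $g$, the probability that $g'$ is flat and the pair is tied is at most $\delta_h$.

If both inputs are flat, the output can fail to be flat only when $N_hN_h'>0$ and $S_h+S_h'\in\Lambda_z\setminus\{0\}$. This event has probability $\kappa_h$. Distinguishing whether two, one, or none of the inputs are flat, we get
\[
\pi_{h+1}\leq\kappa_h+2\pi_h\cdot\frac{1-\pi_h+\delta_h}2+\pi_h^2=\kappa_h+(1+\delta_h)\pi_h .
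\]
With~\eqref{eq:delta} and the hypothesis, this gives $\pi_h\leq C_A/d$ for $h\leq d$. For large $d$, it follows that $\pi_h+\delta_h\leq3/4$ and
\begin{equation}\label{eq:prod}
\prod_{h<d}(1-\pi_h-\delta_h)\geq c_A .
\end{equation}

\emph{Types.} We use three disjoint ways for the output to have a given type.

First, one input has type $I$, the other is flat, the pair is untied, and the label is the one that adds. The output then has type $I$. This has probability at least $(1-\pi_h-\delta_h)\alpha_h(I)$.

Second, both inputs are flat and $S_h+S_h'=a_j$. Near $z$, their sum is a nonconstant affine function with values in $[0,2]$, and it is an integer at $z$. So it equals $1+a_j\cdot(x-z)$, and both labels give type $\{j\}$.

Third, $g$ has type $I$ and $g'$ has type $\{j\}$ with $j\notin I$. The denominator of $z$ is odd, so $g'(z)\neq1/2$. Hence at most one of $g'$ and $1-g'$ is tied with $g$. These two functions have the same type and are equally likely. The output therefore has type $I\cup\{j\}$ with conditional probability at least $1/4$.

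Altogether,
\begin{align*}
\alpha_{h+1}(\{j\})&\geq(1-\pi_h-\delta_h)\,\alpha_h(\{j\})+\gamma_h(j),\\
\alpha_{h+1}(I\cup\{j\})&\geq(1-\pi_h-\delta_h)\,\alpha_h(I\cup\{j\})+\tfrac14\alpha_h(I)\,\alpha_h(\{j\}).
\end{align*}
Let $\omega_j=\alpha_0(\{j\})+\sum_{h<d/2}\gamma_h(j)$. The first inequality and~\eqref{eq:prod} give $\alpha_h(\{j\})\geq c_A\omega_j$ for $d/2\leq h\leq d$. Split $[d/2,d]$ into $n$ equal intervals. By the second inequality and induction on $j$, we have $\alpha_h(\{1,\ldots,j\})\geq c_Ad^{j-1}\omega_1\cdots\omega_j$ from the start of the $j$-th interval up to $h=d$. The case $j=n$, $h=d$ proves the lemma.

\end{document}
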